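# The Independence Polynomial near Shearer's Boundary as Control in a Multi-path Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the approximation of the independence polynomial at negative or complex activities inside Shearer's region, the exact range of validity of the Lovász Local Lemma. Correlation decay and polynomial interpolation are efficient when the activities stay a constant factor away from the boundary of this region. When that factor is $1+\alpha$, their cost is exponential in a power of $1/\alpha$, and Harvey, Srivastava & Vondrák left open whether it can be made polynomial. In this paper, we give a randomized algorithm that is polynomial in $1/\alpha$ on graphs of bounded degree, and quasi-polynomial on all graphs. We write ratios of independence polynomials as partition functions of a multi-path environment, and estimate them with a reversible backward policy. The main step is a bound on a fractional moment of the duration of backward trajectories. For bounded degree, we deduce fully polynomial randomized approximation schemes for the location of Shearer's boundary, and for the independence polynomial at the negative critical activity.

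## 1 Introduction

The independence polynomial of a graph is the partition function of the hard-core model. At negative activities it has a second meaning: it is the best possible lower bound on the probability of avoiding a family of events with a given dependency graph (Shearer, 1985; Scott & Sokal, 2005). Its terms then alternate in sign, so the usual Markov chains over independent sets do not apply.

Consider a graph with $n$ vertices and maximum degree $d$, and activities that can be multiplied by $1+\alpha$ without leaving Shearer's region. Harvey et al. (2018) approximate the polynomial with relative error $\varepsilon$ in time
$$\big(n/(\alpha\varepsilon)\big)^{O(\log d/\sqrt{\alpha})}. \tag{1}$$
They showed that the factor $1/\sqrt\alpha$ is inherent in correlation decay, and left open whether another method can be polynomial in $1/\alpha$. This matters because both locating the boundary and evaluating at the critical activity involve inverse polynomial values of $\alpha$.

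A related identity appears in a different literature. Deleu et al. (2024), extending Tiapkin et al. (2024), considered environments where one object can be built along many trajectories. They showed that adding the log-probability of a trajectory under a *backward policy* to its return removes the bias caused by this multiplicity. The backward policy is arbitrary, and only its total along each trajectory matters. We use a reversible process that satisfies an identity of the same form and can be simulated without knowing any value function.

In this work, we prove that the backward trajectories of this process are short throughout Shearer's region. This replaces (1) with
$$\tilde O(n^4/\varepsilon^2)\cdot(d/\alpha)^{O(\min\{d,\ \log(2/\alpha)+\log\log d\})}, \tag{2}$$
where $\tilde O$ hides powers of $\log(n/\varepsilon)$. The dependence on $1/\alpha$ is thus polynomial for every fixed $d$. The result has two limitations: the algorithm is randomized, and for unbounded degree it is only quasi-polynomial.

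## 2 The independence polynomial via sequential decision making

Let $G$ be a graph on $V=\{1,\dots,n\}$ with maximum degree at most $d$, where $3\le d\le n$. For $S\subseteq V$ and $z\in\mathbb C^V$, define
$$q_S(z)=\sum_{I\subseteq S\text{ independent}}\ \prod_{v\in I}(-z_v).$$
Our objective is to approximate $q_V(z)$.

### 2.1 Shearer's region

*Shearer's region* $\mathcal R$ is the set of $p\in[0,\infty)^V$ such that $q_S(p)>0$ for all $S\subseteq V$. We use one published result about it (Scott & Sokal, 2005, Theorem 2.10). For $p\ge0$,
$$p\in\mathcal R\iff q_V(\theta p)>0\ \text{ for all }\theta\in[0,1]\iff q_V(z)\ne0\ \text{ whenever }|z|\le p. \tag{3}$$
In particular, $\mathcal R$ is closed downwards, and $q_S(z)\neq0$ for all $S$ when $|z|\le p\in\mathcal R$. We say that $p$ has *slack* $\alpha$ if $(1+\alpha)p\in\mathcal R$.

**Notations.** Inequalities between vectors are coordinatewise. We assume $p_v>0$, since the other vertices can be deleted. Inputs have rational real and imaginary parts. We count arithmetic operations and random draws with rational probabilities. The numbers in our algorithms have length polynomial in our bounds on this count and in the input length.

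### 2.2 A Gibbs distribution over trees

A *type* is a pair $u=(S,v)$ with $v\in S$, and we write $z_u=z_v$. If $v_1<\dots<v_k$ are the neighbors of $v$ in $S$, the *child types* of $u$ are
$$\mathrm{Ch}(u)=\big\{(S\setminus\{v,v_1,\dots,v_{i-1}\},\,v_i):1\le i\le k\big\}.$$
Let $Z_u=q_{S\setminus\{v\}}/q_S$. Splitting independent sets according to whether they contain $v$, and telescoping, gives the classical recursion
$$Z_u=\frac1{1-r_u},\qquad r_u=z_uY_u,\qquad Y_u=\prod_{c\in\mathrm{Ch}(u)}Z_c. \tag{4}$$
We also set $R_u=r_u/(1-r_u)$. These quantities are evaluated at $p$ when no argument is shown. Since $1/q_V=\prod_{i=1}^n Z_{(\{1,\dots,i\},i)}$, it suffices to approximate $Z_u$.

A *$u$-tree* consists of a root of type $u$ and one $c$-forest for each $c\in\mathrm{Ch}(u)$. A *$c$-forest* is a finite, possibly empty, sequence of $c$-trees. For a tree or forest $T$, let $|T|$ be its number of nodes and $z^T$ the product of their activities.

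**Lemma 2.1.** *Let $|z|\le p\in\mathcal R$. Then $r_u(p)<1$, and the following series converge absolutely:*
$$r_u(z)=\sum_{u\text{-trees }T}z^T,\qquad Z_u(z)=\sum_{u\text{-forests }F}z^F.$$
*Let $\ell_u$ be the mean size of a tree under the Gibbs distribution $\pi_u(T)=p^T/r_u$. If $p$ has slack $\alpha>0$, then*
$$r_u\le\frac1{1+\alpha},\qquad Z_u\le1+\frac1\alpha,\qquad \ell_u=1+\sum_{c\in\mathrm{Ch}(u)}R_c\ell_c\le1+\frac d\alpha .$$

Appendix A contains the proof. Typical trees are therefore small. The difficulty is that generating one from the root downwards requires the values $r_c$, and there can be exponentially many types.

### 2.3 Backward policies in multi-path environments

Consider a finite acyclic environment whose trajectories $\tau$ end at objects $x$ of weight $w(x)$. A backward policy gives a distribution $P_B(\tau\mid x)$ over the trajectories ending at each $x$. Deleu et al. (2024, Theorem 3.1) show that if the return of $\tau$ is $\log w(x)+\log P_B(\tau\mid x)$, then the optimal maximum entropy policy at temperature one samples $x$ proportionally to $w(x)$. The underlying identity is
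$$\sum_{\tau\text{ ending at }x}\exp(\text{return of }\tau)=w(x)\sum_\tau P_B(\tau\mid x)=w(x). \tag{5}$$
Our environment will have cycles and run in continuous time, and an analogue of (5) will follow from reversibility.

## 3 Closing the gap to Shearer's boundary

**Theorem 3.1.** *There is a randomized algorithm with the following guarantee. Given $G$, numbers $\alpha,\varepsilon\in(0,1]$, a vector $p$ with slack $\alpha$, and $z\in\mathbb C^V$ with $|z|\le p$, it returns $\hat q$ such that $|\hat q/q_V(z)-1|\le\varepsilon$ with probability at least $3/4$. Its number of operations is bounded by (2).*

The algorithm first obtains a crude policy for generating trees, and then uses it for importance sampling. Fix
$$\eta=\frac{\alpha}{12(d+1)}.$$
An estimate $\hat r$ of $r_u$ is *accurate* if both $\hat r/r_u$ and $(1-\hat r)/(1-r_u)$ lie in $[e^{-\eta},e^\eta]$. An *oracle at $p$* is a randomized procedure that, given any type $u$, returns an accurate estimate of $r_u(p)$ with probability at least $3/4$.

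### 3.1 A reversible backward policy

The states of our environment are the $u$-trees. They evolve in continuous time by two kinds of moves:

- **Insertion.** In every $c$-forest of the current tree, a new leaf of type $c$ is inserted at rate $p_c$ in each position. A forest of $k$ trees has $k+1$ positions.
- **Deletion.** Every leaf is deleted at rate $1$.

Let $o$ be the tree consisting of the root alone. In this state the root is a leaf, and deleting it ends the process.

The same dynamics serve as both policies. For a trajectory $\tau$ of duration $t$ from $o$ to $T$, let $P_F(\tau)$ be the density of following $\tau$ during $[0,t]$ when starting from $o$. Let $P_B(\tau\mid T)$ be the density, when starting from $T$, of following $\tau$ in reverse and deleting the root at time $t$.

Write $L_u$ for the time at which the process ends when started from $o$. Write $B_u$ for this time when it is started from $T\sim\pi_u$, that is, the duration of a backward trajectory.

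**Proposition 3.2.** *Let $p\in\mathcal R$. Then $P_B(\cdot\mid T)$ has total mass one for every $T$, and*
$$p^T\,P_B(\tau\mid T)=p_u\,P_F(\tau). \tag{6}$$
*Consequently, $B_u$ has density $\mathbb P(L_u>t)/Y_u$, and for all $H>0$,*
$$\mathbb E[L_u]=Y_u,\qquad \mathbb E[\min(L_u,H)]=Y_u\,\mathbb P(B_u\le H). \tag{7}$$

We prove this in Appendix A. Equation (6) has the form of the Trajectory Balance condition (Malkin et al., 2022), and it holds here without any training. By (7), we can estimate $r_u=p_uY_u$ from simulated lifetimes. The relative bias caused by a finite horizon $H$ is exactly the probability that a backward trajectory lasts longer than $H$.

### 3.2 Duration of the backward trajectories

A node can only be deleted when all of its forests are empty at the same time. Losing a constant factor to this synchronization at each level would give a bound exponential in the depth. Our main technical result is that a suitable fractional moment incurs no such loss.

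**Theorem 3.3.** *Let $p\in\mathcal R$ and $\gamma=1/(d+2)$. For every type $u$,*
$$\mathbb E[B_u^\gamma]\le Y_u^\gamma+\sum_{c\in\mathrm{Ch}(u)}R_c\,\mathbb E[B_c^\gamma]. \tag{8}$$
*If $p$ has slack $\alpha\le1$, then $\mathbb E[B_u^\gamma]\le4d/\alpha^2$.*

The coefficients $R_c$ in (8) are the same as in the recursion for the mean size in Lemma 2.1, which is why the slack controls the duration. Markov's inequality then shows that a polynomial horizon suffices.

**Corollary 3.4.** *If $p$ has slack $\alpha\le1$, there is an oracle at $p$ using $n\,(d/\alpha)^{O(d)}$ operations.*

Both statements are proved in Appendix B.

### 3.3 From an approximate policy to precise values

An oracle defines a policy that generates forests from the root downwards. Its importance weights have bounded variance, even for activities somewhat larger than those of the oracle.

**Proposition 3.5.** *Let $\alpha\le 1$, and suppose that $e^\beta p'\in\mathcal R$ for some $\beta\ge\alpha/3$. Let $|z|\le e^{\beta/4}p'$ and $\delta\in(0,1/2]$. Given an oracle at $p'$, one can estimate $Z_u(z)$ with additive error $\delta$, with probability at least $3/4$. This takes $(d/\alpha)^{O(1)}\delta^{-2}\log^2(1/\delta)$ oracle calls, and $O(n)$ times as many other operations.*

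Applying this proposition repeatedly, starting from very small activities, gives a second oracle that is better for large degrees.

**Corollary 3.6.** *If $p$ has slack $\alpha\le 1$, there is an oracle at $p$ using $n\,(d/\alpha)^{O(\log(2/\alpha)+\log\log d)}$ operations.*

Theorem 3.1 follows by applying Proposition 3.5 to the cheaper of the two oracles. The details are in Appendix C.

## 4 Related Work

**The independence polynomial.** Recursion (4) underlies the work of Shearer (1985), Scott & Sokal (2005) and Weitz (2006). Its expansion with nonnegative coefficients is a form of the theory of heaps (Cartier & Foata, 1969; Viennot, 1986). The closest result to ours is (1), which to our knowledge is the best previous bound for the whole region. The interpolation method (Barvinok, 2016; Patel & Regts, 2017) also applies there, with an exponent proportional to $1/\alpha$. Both algorithms are deterministic.

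**Sampling.** Partial rejection sampling (Guo et al., 2019) is efficient up to Shearer's boundary for extremal instances, but it requires such an instance on independent variables to be given. The sampler for heaps of Abbes & Jugé (2022) uses values of independence polynomials, which are what we want to compute. Blanca et al. (2024) sample connected subgraphs by percolation below a threshold determined by the degree. Backtracking as a substitute for exact values goes back to Sinclair & Jerrum (1989). On regular trees, Luczak & Winkler (2004) studied growth one leaf at a time, and Cancrini et al. (2015) proved polynomial relaxation near criticality for a related constrained process. Theorem 3.3 needs no regularity of the tree or of the activities.

**Control as inference.** Backward policies come from the literature on Generative Flow Networks (Bengio et al., 2023), and were extended to environments with cycles by Brunswic et al. (2024) and Morozov et al. (2025). In the language of Markov chains, (7) is a form of the recurrence formula of Kac (1947). Lemma B.1 is the scale function formula for splitting trees (Lambert, 2010), which we derive directly. The recursive use of crude values to define a sampling policy in Corollary 3.6 is inspired by Grill et al. (2019).

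## 5 Applications

The proofs for this section are in Appendix D.

### 5.1 Locating Shearer's boundary

For a positive vector $p$, let $\theta^*=\sup\{\theta:\theta p\in\mathcal R\}$. Exact membership in $\mathcal R$ is #P-hard to decide (Harvey et al., 2018). The deterministic methods above approximate $\theta^*$ in time exponential in a power of $1/\varepsilon$.

**Corollary 5.1.** *Given $G$, $p$ and $\varepsilon\in(0,1]$, one can compute $\hat\theta$ such that $\hat\theta<\theta^*\le(1+\varepsilon)\hat\theta$ with probability at least $3/4$, using $(n/\varepsilon)^{O(\min\{d,\,\log(n/\varepsilon)\})}$ operations.*

No promise on $p$ is needed. For bounded degree, the optimal condition of the Local Lemma can therefore be tested in randomized polynomial time, up to any inverse polynomial margin. Taking $p=\mathbf 1$ gives a fully polynomial randomized approximation scheme for the root of the independence polynomial closest to the origin.

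### 5.2 The negative critical activity

Let $\lambda^*=(d-1)^{d-1}/d^d$ and $\lambda_c=(d-1)^{d-1}/(d-2)^d$. For fixed $d$, the hard-core partition function $q_V(-\lambda\mathbf 1)$ can be approximated efficiently when $-\lambda^*<\lambda<\lambda_c$ (Weitz, 2006; Patel & Regts, 2017; Harvey et al., 2018). Unless $\mathrm{NP}=\mathrm{RP}$, it cannot when $\lambda>\lambda_c$ (Sly & Sun, 2014) or $\lambda<-\lambda^*$ (Galanis et al., 2017). Chen et al. (2025) showed that the endpoint $\lambda_c$ is tractable. Our theorem covers the other endpoint.

**Corollary 5.2.** *For every fixed $d\ge3$, there is a fully polynomial randomized approximation scheme for $q_V(z)$ on graphs of maximum degree at most $d$, valid on the closed polydisc $|z_v|\le\lambda^*$. This includes the activity $\lambda=-\lambda^*$.*

## 6 Discussion

**The role of multiple paths.** In a fixed depth-first order, each tree has a single trajectory, and the optimal policy encodes the unknown values $r_c$. Allowing leaves to be inserted and deleted in any order lets different subtrees evolve independently. Equation (6) accounts for the resulting multiplicity, and the independence is what makes (8) provable.

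**Dependence on the degree.** Removing $1/\sqrt\alpha$ from (1) would give $(n/(\alpha\varepsilon))^{O(\log d)}$. Our bound (2) is of this form when $d$ is bounded or $\alpha\ge d^{-O(1)}$, but not in general. Some exponential dependence on $d$ is unavoidable for the process of Section 3.1. At the center of a star whose $d$ leaves have activity $1/2$, equation (7) gives $\mathbb E[L_u]=2^d$.

## 7 Conclusion & Future work

We showed that on graphs of bounded degree, the independence polynomial can be approximated throughout Shearer's region at a cost polynomial in the inverse slack. A reversible backward policy reduces the problem to the duration of backward trajectories, which obeys the same recursion as the mean size of a tree. It remains open whether the exponent can be made independent of the degree, and whether the algorithm can be derandomized.

---

# Supplementary Material

## A Trees and reversibility

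**Proof of Lemma 2.1.** We have $1-r_u(p)=q_S(p)/q_{S\setminus\{v\}}(p)>0$. The two series follow from (4) by induction on $|S|$. The product $z_u\prod_cZ_c$ enumerates $u$-trees, so $|r_u(z)|\le r_u(p)<1$, and then $\sum_kr_u^k$ enumerates $u$-forests.

Suppose that $p$ has slack $\alpha$. Every tree has at least one node, so $(1+\alpha)r_u(p)\le r_u((1+\alpha)p)<1$. This bounds $r_u$ and $Z_u$.

Under $\pi_u$, the $c$-forest of the root contains a geometric number of independent trees with law $\pi_c$, and this number has mean $R_c$. This gives the recursion for $\ell_u$. Finally, $\alpha|T|\le(1+\alpha)^{|T|}-1$ implies
$$R_c\ell_c=Z_c\sum_T|T|\,p^T\le Z_c\,\frac{r_c((1+\alpha)p)-r_c}{\alpha}\le Z_c\,\frac{1-r_c}\alpha=\frac1\alpha.\qquad\square$$

**Clocks.** To construct the process, give every node $d+2$ independent Poisson clocks of rate one:

- A *deletion clock* removes the node if it is a leaf.
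- For each child type $c$, a *front clock* inserts a leaf at the front of the node's $c$-forest, with probability $p_c$.
- If the node has type $c$ and is not the root, a *sibling clock* inserts a leaf of type $c$ immediately after it, with probability $p_c$.

Unused clocks do nothing. The total rate is $(d+2)|T|$ and the size changes by at most one per ring, so the process does not explode. Let $K_t(T,T')$ be the probability that the process started at $T$ has not ended by time $t$ and is then at $T'$.

**Proof of Proposition 3.2.** Pair each insertion $T\to T'$ of a leaf of type $c$ with the deletion of that leaf. Their rates are $p_c$ and $1$, and $p^{T'}=p_c\,p^T$. Hence the process with deletion of the root suppressed is reversible with respect to the probability measure $\pi_u$. It is irreducible and does not explode, so it is positive recurrent and spends infinite time at $o$. The original process therefore ends almost surely, which means that $P_B(\cdot\mid T)$ has mass one.

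A trajectory and its reversal have the same holding times. The ratios of their rates telescope to $p^T/p_u$, and the final deletion of the root has rate one. This proves (6). Summing over trajectories of duration $t$ gives
$$p^TK_t(T,o)=p_uK_t(o,T).$$
The function $t\mapsto K_t(T,o)$ is the density of the ending time from $T$. Integrating over $t$ yields the analogue of (5),
$$p_u\int_0^\infty K_t(o,T)\,dt=p^T. \tag{9}$$
Summing over $T$ instead, and dividing by $r_u=p_uY_u$, shows that $B_u$ has density $\mathbb P(L_u>t)/Y_u$. Integrating this density gives (7). $\square$

## B Duration of the backward trajectories

For $s>0$ and a bounded function $f$ on $(0,\infty)$, write
$$\langle f\rangle_s=\int_0^\infty se^{-st}f(t)\,dt,\qquad Q_u(s)=1-\mathbb E[e^{-sB_u}].$$
We first express $Q_u$ exactly in terms of the child types. We then prove two inequalities that turn these expressions into (8).

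### B.1 An exact recursion

Let $e_c(t)$ be the probability that a $c$-forest, initially empty and attached to a node that is never deleted, is empty at time $t$. Set $\varphi_c=Z_c\,e_c$.

**Lemma B.1.** *The function $\varphi_c$ is bounded and nonincreasing, tends to $1$ at infinity, and satisfies*
$$\frac1{\langle1/\varphi_c\rangle_s}-1=R_c\,Q_c(s). \tag{10}$$

*Proof.* The trees of the forest have independent lifetimes distributed as $L_c$. The front clock creates trees at rate $p_c$. So does the sibling clock of each living tree, and this clock is independent of that tree's lifetime.

The *family* of a tree consists of itself and, recursively, the families of the trees created by its sibling clock. Let $h(a)$ be the probability that a family has a living member at time $a$ after its foundation. By Poisson thinning,
$$U(t):=\frac1{e_c(t)}=\exp\Big(p_c\int_0^th(a)\,da\Big),$$
so $U$ is nondecreasing.

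A family has no living member at time $a$ exactly when $L_c\le a$ and none of the families created by the founder during $[0,L_c]$ has one. Thus
$$1-h(a)=\mathbb E\Big[\exp\Big(-p_c\int_{a-L_c}^ah\Big);\,L_c\le a\Big]=\frac{\mathbb E[U(a-L_c);\,L_c\le a]}{U(a)}.$$
It follows that $U'(a)=p_c\big(U(a)-\mathbb E[U(a-L_c);L_c\le a]\big)$ almost everywhere. Integrating over $[0,t]$ and using Proposition 3.2,
$$U(t)=1+p_c\int_0^tU(t-a)\,\mathbb P(L_c>a)\,da=1+r_c\,\mathbb E[U(t-B_c);\,B_c\le t].$$
By monotonicity, $U(t)\le1+r_cU(t)$, so $1\le U\le Z_c$. Taking Laplace transforms,
$$\langle U\rangle_s=\frac1{1-r_c\,\mathbb E[e^{-sB_c}]}=\frac{Z_c}{1+R_cQ_c(s)}.$$
This is (10), because $1/\varphi_c=U/Z_c$. Letting $s\to0$ shows that $U(t)\to Z_c$. $\square$

**Lemma B.2.** *With $\Phi_u=\prod_{c\in\mathrm{Ch}(u)}\varphi_c$, we have*
$$Q_u(s)=1-\frac1{sY_u+\langle\Phi_u\rangle_s}. \tag{11}$$

*Proof.* Start at $o$ and suppress the deletion of the root. Its forests evolve independently, so the probability of being at $o$ at time $t$ is $P(t)=\prod_ce_c(t)=\Phi_u(t)/Y_u$.

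The first suppressed deletion occurs at time $L_u$, whose density is $k(t)=K_t(o,o)$. Decomposing at this time gives $P=k+k*P$. In terms of Laplace transforms, $1-\mathbb E[e^{-sL_u}]=s/(s+\langle P\rangle_s)$. By Proposition 3.2,
$$\mathbb E[e^{-sB_u}]=\frac{1-\mathbb E[e^{-sL_u}]}{sY_u}=\frac1{sY_u+\langle\Phi_u\rangle_s}.\qquad\square$$

### B.2 Two integral inequalities

Let $0<\gamma<1/2$, and let $m(ds)=\frac\gamma{\Gamma(1-\gamma)}s^{-1-\gamma}\,ds$ on $(0,\infty)$. This measure satisfies
$$\int(1-e^{-st})\,m(ds)=t^\gamma\qquad(t\ge0). \tag{12}$$
For $\kappa>0$ and a function $\varphi\ge1$, define
$$N_\kappa(\varphi)=\int_0^\infty\frac{\varphi(t)^\kappa-1}\kappa\,\gamma t^{\gamma-1}\,dt.$$

**Lemma B.3.** *Let $\varphi:(0,\infty)\to[1,\infty)$ be bounded and nonincreasing, with limit $1$ at infinity. Then*
$$\int\Big(1-\frac1{\langle\varphi\rangle_s}\Big)m(ds)\le N_\gamma(\varphi), \tag{13}$$
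$$\int\Big(\frac1{\langle1/\varphi\rangle_s}-1\Big)m(ds)\ge N_{1-2\gamma}(\varphi). \tag{14}$$

*Proof.* All integrands are nonnegative, so we may exchange integrals freely.

*Inequality (13).* For $x>0$, let $t_x<\infty$ be the length of the initial interval on which $\varphi>1+x$, and set $a_x=1-e^{-st_x}$. Then $a_x$ is nonincreasing in $x$, and $\langle\varphi\rangle_s=1+\int_0^\infty a_x\,dx$. Hence
$$1-\frac1{\langle\varphi\rangle_s}=\int_0^\infty\frac{a_x\,dx}{\big(1+\int_0^xa_y\,dy\big)^2}\le\int_0^\infty\frac{a_x\,dx}{1+xa_x}.$$
If $a=1-e^{-w}$ with $w\ge0$, then $1+xa\le e^{xw}$, and so
$$\frac{(1+x)a}{1+xa}=1-\frac{e^{-w}}{1+xa}\le1-e^{-(1+x)w}.$$
Apply this with $w=st_x$ and integrate using (12). The left side of (13) is at most
$$\int_0^\infty(1+x)^{\gamma-1}t_x^\gamma\,dx=\int_0^\infty\Big(\int_0^{\varphi(t)-1}(1+x)^{\gamma-1}dx\Big)\gamma t^{\gamma-1}dt=N_\gamma(\varphi).$$

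*Inequality (14).* For $x\in(0,1)$, now let $t_x<\infty$ be the length of the initial interval on which $1-1/\varphi>x$, and again set $a_x=1-e^{-st_x}$. Then $a_x$ is nonincreasing, and $\langle1/\varphi\rangle_s=1-\int_0^1a_x\,dx>0$. Hence
$$\frac1{\langle1/\varphi\rangle_s}-1=\int_0^1\frac{a_x\,dx}{\big(1-\int_0^xa_y\,dy\big)^2}\ge\int_0^1\frac{a_x\,dx}{(1-xa_x)^2}.$$
If $a=1-e^{-w}$, convexity gives $1-xa=(1-x)+xe^{-w}\ge e^{-xw}$, and so
$$\frac{(1-x)a}{1-xa}=1-\frac{e^{-w}}{1-xa}\ge1-e^{-(1-x)w}.$$
By (12) and the Cauchy–Schwarz inequality, whenever $t_x>0$,
$$\int\frac{a_x}{(1-xa_x)^2}\,m(ds)\ge\frac{\Big(\int\frac{a_x}{1-xa_x}\,m(ds)\Big)^2}{\int a_x\,m(ds)}\ge\frac{\big((1-x)^{\gamma-1}t_x^\gamma\big)^2}{t_x^\gamma}=(1-x)^{2\gamma-2}\,t_x^\gamma.$$
The left side of (14) is therefore at least
$$\int_0^1(1-x)^{2\gamma-2}t_x^\gamma\,dx=\int_0^\infty\Big(\int_0^{1-1/\varphi(t)}(1-x)^{2\gamma-2}dx\Big)\gamma t^{\gamma-1}dt=N_{1-2\gamma}(\varphi).\qquad\square$$

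### B.3 The fractional moment

**Proof of Theorem 3.3.** The function $x\mapsto x/(1+x)$ is subadditive on $[0,\infty)$, so (11) implies
$$Q_u(s)\le\frac{sY_u}{1+sY_u}+\Big(1-\frac1{\langle\Phi_u\rangle_s}\Big).$$
Integrate against $m$. By (12), the left side gives $\mathbb E[B_u^\gamma]$. The first term on the right gives $\mathbb E[(Y_u\xi)^\gamma]\le Y_u^\gamma$, where $\xi$ is exponential with mean one. With (13), we obtain
$$\mathbb E[B_u^\gamma]\le Y_u^\gamma+N_\gamma(\Phi_u).$$

The product $\Phi_u$ has at most $d$ factors. Pad it with factors equal to one, and apply the inequality of arithmetic and geometric means:
$$\frac{\Phi_u^\gamma-1}\gamma=\frac{\prod_c(\varphi_c^{d\gamma})^{1/d}-1}\gamma\le\sum_c\frac{\varphi_c^{d\gamma}-1}{d\gamma}.$$
The choice $\gamma=1/(d+2)$ gives $d\gamma=1-2\gamma$. By (14), (10) and (12),
$$N_\gamma(\Phi_u)\le\sum_cN_{1-2\gamma}(\varphi_c)\le\sum_cR_c\int Q_c(s)\,m(ds)=\sum_cR_c\,\mathbb E[B_c^\gamma].$$
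This proves (8).

If $p$ has slack $\alpha\le1$, then $Y_u^\gamma\le(1+1/\alpha)^{d\gamma}\le1+1/\alpha$. Comparing (8) with the recursion for $\ell_u$, by induction on $|S|$,
$$\mathbb E[B_u^\gamma]\le(1+1/\alpha)\,\ell_u\le(1+1/\alpha)(1+d/\alpha)\le4d/\alpha^2.\qquad\square$$

**Proof of Corollary 3.4.** Set $\delta=\alpha\eta/2$ and $H=(8d/(\alpha^2\delta))^{d+2}$. Theorem 3.3 and Markov's inequality give $\mathbb P(B_u>H)\le\delta/2$.

*The estimator.* Starting from $o$, simulate the sequence of clock rings until the root is deleted, choosing a uniform node and a uniform clock at each step. Let $T_j$ be the tree just before the $j$-th ring, and set
$$\tilde L=\sum_j\frac1{(d+2)|T_j|},\qquad X=\min(\tilde L,H).$$
The rational number $\tilde L$ is the conditional expectation of $L_u$ given the sequence of steps. Jensen's inequality and (7) imply
$$(1-\delta/2)Y_u\le\mathbb E[\min(L_u,H)]\le\mathbb E[X]\le Y_u.$$
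Moreover, $\mathrm{Var}(X)\le HY_u\le HY_u^2$. By Chebyshev's inequality, the average $\bar X$ of $\lceil32H/\delta^2\rceil$ independent copies satisfies $|\bar X/Y_u-1|\le\delta$ with probability at least $7/8$. In that case, $\hat r=p_u\bar X$ is accurate, because
$$\Big|\frac{\hat r}{r_u}-1\Big|\le\delta\le\frac\eta2,\qquad\Big|\frac{1-\hat r}{1-r_u}-1\Big|\le\delta R_u\le\frac\delta\alpha=\frac\eta2.$$

*Its cost.* By (9), the expected number of rings in one simulation is
$$(d+2)\sum_T|T|\,p^T/p_u=(d+2)\,Y_u\ell_u\le(d+2)(2/\alpha)^d(1+d/\alpha).$$
Each ring costs $O(n)$ operations, including the computation of a new type. Abort if the total number of rings exceeds eight times the resulting bound on its expectation. This adds at most $1/8$ to the failure probability. $\square$

## C From an approximate policy to precise values

**Proof of Proposition 3.5.** In this proof, quantities without an argument are evaluated at $p'$. Let $b=\alpha/3$, so that $(d+1)\eta=b/4\le\beta/4$. Lemma 2.1 gives
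$$Z_u\le2/b,\qquad Z_u(e^{3\beta/4}p')\le5/b.$$

*An accurate table.* Suppose first that we have an accurate estimate $\hat r_c$ for every type. Generate a $u$-forest recursively, giving each $c$-forest $k$ trees with probability $(1-\hat r_c)\hat r_c^{\,k}$.

The probability $P(F)$ of a forest has one factor $\hat r_c$ for each node, and one factor $1-\hat r_c$ for each of the at most $1+d|F|$ forests involved. With the exact values $r_c$, this product equals $(p')^F/Z_u$ by (4). Hence
$$P(F)\ge e^{-\eta-(d+1)\eta|F|}\,(p')^F/Z_u.$$

Let $D=\lceil(2/b)\log(10/(b\delta))\rceil$. Return $X=0$ as soon as more than $D$ nodes have been created, and return $X=z^F/P(F)$ otherwise. Since $|z^F|\le e^{\beta|F|/4}(p')^F$,
$$|\mathbb E[X]-Z_u(z)|\le\sum_{|F|>D}|z^F|\le e^{-\beta D/2}\,Z_u(e^{3\beta/4}p')\le\delta/2,$$
$$\mathbb E[|X|^2]\le\sum_F\frac{|z^F|^2}{P(F)}\le e^\eta\,Z_u\,Z_u(e^{3\beta/4}p')\le11/b^2.$$
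By Chebyshev's inequality, the average of $N=\lceil352/(b\delta)^2\rceil$ copies is within $\delta$ of $Z_u(z)$ with probability at least $7/8$. It reads at most $M=N(1+dD)$ entries of the table.

*Filling the table.* When an entry is first needed, store the median of $O(\log M)$ fresh oracle calls. The accurate values form an interval, so this median can be made inaccurate with probability at most $1/(8M)$. Abort if it lies outside $(0,1)$.

Couple this run with one in which every inaccurate entry is replaced by the exact value. The analysis above applies to the second run conditionally on its whole table. The two runs differ with probability at most $1/8$. The number of oracle calls is $O(M\log M)$, as claimed. $\square$

**Proof of Corollary 3.6.** Let $\sigma=1+\alpha/8$, which satisfies $e^{\alpha/3}\le\sigma^4\le1+\alpha$. Define
$$k_0=4,\qquad k_{j+1}=\lfloor4k_j/3\rfloor,\qquad\beta_j=k_j\log\sigma,\qquad p^{(j)}=\sigma^{4-k_j}p.$$
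Then $p^{(0)}=p$, $\beta_j\ge\alpha/3$, and $e^{\beta_j}p^{(j)}\in\mathcal R$. Since $k_{j+1}-k_j\le k_{j+1}/4$, we also have $p^{(j)}\le e^{\beta_{j+1}/4}p^{(j+1)}$.

*One step.* Given an oracle at $p^{(j+1)}$, use Proposition 3.5 to estimate $Z_c(p^{(j)})$ for each $c\in\mathrm{Ch}(u)$ with error $\delta=\alpha\eta/(12d)$. Take medians so that each estimate fails with probability at most $1/(4d)$, and return $\hat r=p_u^{(j)}\prod_c\hat Z_c$.

If all estimates succeed, then $\hat r$ has relative error at most $2d\delta$, because $Z_c(p^{(j)})\ge1$. Since $R_u(p^{(j)})\le3/\alpha$, the relative error of $1-\hat r$ is at most $6d\delta/\alpha=\eta/2$. We thus have an oracle at $p^{(j)}$, at a cost multiplied by $(d/\alpha)^{O(1)}$.

*The starting point.* Let $J$ be the first index with $e^{-\beta_J}\le\eta/(2d)$. Since $k_{j+1}\ge7k_j/6$, we have $J=O(\log(2/\alpha)+\log\log d)$. At $p^{(J)}$, every type satisfies $r_u\le e^{-\beta_J}$. Hence $1\le Z_u\le e^{\eta/d}$ and $1\le Y_u\le e^\eta$, so $\hat r=p_u^{(J)}$ is accurate. Applying the step above $J$ times completes the proof. $\square$

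**Proof of Theorem 3.1.** Apply Proposition 3.5 with $p'=p$ and $\beta=\alpha/3$, using the cheaper oracle from Corollaries 3.4 & 3.6. Estimate each of the $n$ factors $Z_{(\{1,\dots,i\},i)}(z)$ with additive error $\varepsilon/(8n)$ and failure probability at most $1/(4n)$. For this, take medians of the real and imaginary parts of $O(\log n)$ runs with $\delta=\varepsilon/(16n)$.

Since $|r_u(z)|<1$, we have $|Z_u(z)|\ge1/2$. Each factor therefore has relative error at most $\varepsilon/(4n)$, and its reciprocal at most $\varepsilon/(3n)$. The product $\hat q$ of the reciprocals satisfies $|\hat q/q_V(z)-1|\le e^{\varepsilon/3}-1\le\varepsilon$. There are $\tilde O(n^3/\varepsilon^2)(d/\alpha)^{O(1)}$ oracle calls in total, which gives (2). $\square$

## D Applications

**Proof of Corollary 5.1.** By (3), the polynomial $f(\theta)=q_V(\theta p)$ vanishes at $\theta^*$, and its at most $n$ roots $\zeta_i$ satisfy $|\zeta_i|\ge\theta^*$. For $0<\theta<\theta^*$, let $s(\theta)=\theta^*/\theta-1$ and $w_i=\theta/\zeta_i$. Then
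$$-\frac{\theta f'(\theta)}{f(\theta)}=\sum_i\frac{w_i}{1-w_i}.$$
Each term has modulus at most $1/s(\theta)$ and real part at least $-1/2$, and one term equals $1/s(\theta)$. Hence
$$\frac1{s(\theta)}-\frac n2\le-\frac{\theta f'(\theta)}{f(\theta)}\le\frac n{s(\theta)}. \tag{15}$$

Let $a=\varepsilon/(100n)$. We maintain a value $\theta$ with $s(\theta)\ge3a$, starting at $\theta_0=1/(2\sum_vp_v)$. To check the start, let $x\ge0$ satisfy $\sum_vx_v<1$, and write $N[v]$ for the closed neighborhood of $v$. Induction with $q_S=q_{S\setminus\{v\}}-x_v\,q_{S\setminus N[v]}$ gives $1-\sum_{v\in S}x_v\le q_S(x)\le1$. Thus $x\in\mathcal R$, and $s(\theta_0)\ge1$.

Given $\theta$, let $\theta'=(1+a)\theta$. Then $s(\theta')=(s(\theta)-a)/(1+a)>a$, so both $\theta p$ and $\theta'p$ have slack $a$. Let $\Delta=\log(f(\theta)/f(\theta'))$. Integrating (15) gives
$$s(\theta)\le5a\ \Longrightarrow\ \Delta\ge\Big(\frac1{5a}-\frac n2\Big)\log(1+a)>0.19,$$
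$$s(\theta)\ge\varepsilon\ \Longrightarrow\ \Delta\le\frac{an}{s(\theta')}\le\frac{2an}\varepsilon=0.02.$$
Use Theorem 3.1 to estimate $\Delta$ within $0.05$.

- If the estimate exceeds $0.1$, then $s(\theta)<\varepsilon$, and we return $\hat\theta=\theta$.
- Otherwise $s(\theta)>5a$, so $s(\theta')\ge3a$, and we continue from $\theta'$.

Since $\theta^*\le1/\max_vp_v\le2n\theta_0$, there are $O(a^{-1}\log n)$ rounds when all estimates succeed, and we impose this limit. Taking medians makes the total failure probability at most $1/4$. The cost follows from (2) with $\alpha=a$. $\square$

**Proof of Corollary 5.2.** By Theorem 3.1, it suffices to show that $\lambda^*\mathbf 1$ has slack $\alpha=1/(8n^2)$. We evaluate all quantities at $(1+\alpha)\lambda^*\mathbf 1$ and prove two claims by induction on $k=|S|$:

1. $q_S>0$.
2. $r_{(S,v)}\le(1+2k\alpha)/d$ whenever $v$ has at most $d-1$ neighbors in $S$.

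Both are trivial for $k=0$. Every child type of $(S,v)$ meets the condition of the second claim, since its neighbor $v$ has been removed. Let $y=2(k-1)\alpha$, so that $y\le1/4$ and $y^2\le\alpha/2$.

If $v$ has at most $d-1$ neighbors in $S$, then (4) and Bernoulli's inequality give
$$d\,r_{(S,v)}\le(1+\alpha)\Big(1-\frac y{d-1}\Big)^{-(d-1)}\le\frac{1+\alpha}{1-y}=1+y+\frac{\alpha+y^2}{1-y}\le1+2k\alpha.$$
This proves the second claim, whose bound is at most $5/(4d)\le5/12$.

If $v$ has $d$ neighbors in $S$, there is one more factor $Z_c\le12/7$, so $r_{(S,v)}\le5/7$. In both cases $q_S=(1-r_{(S,v)})\,q_{S\setminus\{v\}}>0$. $\square$
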